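# A Constant Level of the Special-Structure RLT Attains the Asymptotic Approximation Threshold k/2 for Unit-Weight k-Column-Sparse Packing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 0-1 packing programs with arbitrary nonnegative coefficients and at most $k$ nonzeros per column. For unit objective coefficients and large $k$, we determine the best polynomial-time approximation ratio to leading order, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is $k/2$.

For every $\varepsilon>0$, a level of the special-structure Reformulation-Linearization Technique (**RLT1**) that depends only on $\varepsilon$ has integrality gap at most $(1/2+\varepsilon)k$ for all sufficiently large $k$. A randomized polynomial-time rounding procedure attains this ratio. Conversely, for every sufficiently large fixed $k$, approximation within $(1/2-\varepsilon)k$ is NP-hard under randomized reductions.

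The best earlier guarantee known to us for general column-sparse packing is $2k+o(k)$, and the ordinary Sherali–Adams hierarchy has worst-case gap at least $2k-1$ at every fixed level. The rounding theorem also admits weights, with a ratio that depends on how the weights of large and small items compare. The threshold for unrestricted weights is not determined here.

## 1. Introduction

The value of a reformulation rests on how much of the integrality gap it removes at an affordable size. The hierarchy **RLT1** of Driscoll (1995) and Sherali, Adams and Driscoll (1998) multiplies constraints by factors taken from the structure of the problem. The hierarchy **RLT0** of Sherali and Adams (1990) uses only the bounds on the variables. Driscoll found **RLT1** markedly stronger in experiments on set packing. In Section 6.2.2 of his dissertation, he proposed extending the comparison to packing rows with general coefficients. We make that comparison in the worst case, and also compare **RLT1** with all polynomial-time methods.

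The problem is

$$\text{(P)}\qquad \max\Big\{cx:\ \sum_{j\in N}a_{ij}x_j\le 1\ \ (i=1,\dots,m),\quad x\in\{0,1\}^N\Big\},$$

where $N=\{1,\dots,n\}$, the data are rational, $c_j>0$, and $0\le a_{ij}\le1$. It is *$k$-column-sparse* if every column has at most $k$ nonzeros. We call the columns *items* and the $c_j$ *weights*. A set of items is *feasible* if its incidence vector satisfies all rows. For a vector $u$, we write $u(U)=\sum_{j\in U}u_j$.

Item $j$ is *large* in row $i$ if $a_{ij}>1/2$, and *small* in that row if $0<a_{ij}\le1/2$. Define

$$\omega=\max\{c_j/c_l:\ j\text{ is large and }l\text{ is small in a common row}\},$$

with $\omega=0$ if there is no such pair. Unit weights give $\omega\le1$. Weighted set packing has $\omega=0$.

### 1.1. Scope and contributions

Theorem 1 shows that level $d=2^{O(1/\varepsilon)}$ of **RLT1** has integrality gap at most

$$(1+\varepsilon)\,\frac{1+\omega}{4}\,k\qquad\text{whenever }k\ge d^2.$$

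A randomized procedure attains this ratio in expectation. For fixed $\varepsilon$ it runs in polynomial time, even when $k$ is part of the input.

Theorem 2 shows that, for every sufficiently large fixed $k$, the ratio $(1/2-\varepsilon)k$ cannot be attained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This already holds for unit weights and two distinct nonzero coefficient values.

Under that assumption, a constant level of **RLT1** is therefore asymptotically optimal for unit weights, and more generally for the class $\omega\le1$. The leading constant for this class is twice the one attainable for set packing. The factors of **RLT1** are essential, since Example 1 shows that **RLT0** is asymptotically worse by a factor of at least four.

### 1.2. Historical perspective

**1.2.1. Column-sparse packing.** Pritchard (2009) gave the first ratio depending only on $k$, and Pritchard and Chakrabarty (2011) obtained $O(k^2)$. Bansal, Korula, Nagarajan and Srinivasan (2012) reached $ek+o(k)$ by adding an inequality for the large items of each row. They also exhibited a gap of $2k-1$ for that relaxation. Brubach, Sankararaman, Srinivasan and Xu (2020) matched this gap with the ratio $2k+o(k)$. These algorithms allow arbitrary weights. Theorem 1 improves their leading constant whenever $\omega<7$.

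**1.2.2. Set packing.** Local search gives a ratio of about $k/2$ for weighted $k$-set packing (Berman 2000), and about $k/3$ for unit weights (Cygan 2013). Chan and Lau (2012) showed that the Sherali–Adams gap remains at least $k-2$ for linearly many levels, while clique inequalities reduce the unit-weight gap to $(k+1)/2$. Lee, Svensson and Thiery (2024) proved hardness $k/(12+\varepsilon)$. For independent sets in $k$-claw-free graphs, hardness with leading constant $1/4$ is due to Lee and Manurangsi (2024) and Minzer and Zheng (2024).

The closest work consists of two recent preprints, arXiv:2612.06893 and arXiv:2612.07662. Both attain the leading constant $1/4$ for weighted set packing, and the second presents the approximability of that problem as settled. The case $\omega=0$ of Theorem 1 recovers their constant relative to **RLT1**. We claim no priority for that ratio or for any overlap in method, as we have not compared the proofs in detail. Their algorithms also show that hardness inherited from set packing cannot exceed $(1/4+o(1))k$.

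**1.2.3. Sources of the methods.** Our potential is a weighted Motzkin–Straus (1965) form with an entropy-like penalty. Entropy-controlled vertex weights, and the charging of deleted neighborhoods to triangles, are established ideas for sparse and clique-free graphs. They go back to Johansson (1996); see also Dhawan (2026) and Davies (2026). Sampling followed by alteration is used as in Bansal et al. (2012).

The hardness proof starts from the games of Minzer and Zheng (2024). It follows Lee and Manurangsi (2024) in sparsifying them and in turning satisfying pairs of labels into items. To realize the resulting conflicts with few nonzeros, we combine polynomial evaluation codes with the sphere argument of Behrend (1946).

### 1.3. Organization

Section 2 constructs the relaxation and derives the property needed for rounding. Section 3 gives the rounding procedure. Section 4 proves the matching hardness, and Section 5 concludes.

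## 2. RLT1 Factors for Packing Constraints

### 2.1. Constructing the relaxation

Let $B_i$ be the set of items that are large in row $i$. A feasible set contains at most one of them, so we take the special-structure set

$$S=\{x:\ x_j\ge0,\ \ 1-x_j\ge0\ \ (j\in N),\qquad 1-x(B_i)\ge0\ \ (i=1,\dots,m)\}.$$

The left-hand sides of these inequalities are the *$S$-factors*. Level $d$ of **RLT1** is built as follows.

(a) **Reformulation.** Multiply each row of (P), and each inequality of $S$, by every product of at most $d$ $S$-factors. Apply $x_j^2=x_j$.

(b) **Linearization.** Replace $\prod_{j\in J}x_j$ by a variable $w_J$, with $w_\emptyset=1$ and $w_{\{j\}}=x_j$. Denote this operation by $\{\cdot\}_L$.

Allowing fewer than $d$ factors does not change the usual definition, because $x_1+(1-x_1)=1$. The linear program has size $(n+m)^{O(d)}$. We write $\bar X_d$ for its projection onto the $x$-variables.

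**Example 1.** We replicate the items in the gap instance of Bansal et al. (2012). Index the rows by the integers modulo $2k-1$. For each $i$, create $t$ unit-weight items with coefficient $1$ in row $i$ and coefficient $1/(kt)$ in rows $i+1,\dots,i+k-1$. No two items are feasible together, so the optimum is $1$.

Consider level $\ell$ of **RLT0**, with the inequalities $x(B_i)\le1$ included among the constraints. Set $x_j=\gamma=1/(t+\ell+1)$, and set $w_J=0$ for $|J|\ge2$. Every polynomial $F$ then satisfies

$$\{F\}_L=(1-n\gamma)F(0)+\gamma\sum_jF(e_j),$$

where $e_j$ is the $j$th unit vector. Each **RLT0** product is nonnegative at every $e_j$, so only products with $F(0)\ne0$ need checking. These have the form

$$F=(1-\alpha x)\prod_{j\in J}(1-x_j),\qquad |J|\le\ell,\quad \alpha\ge0,\quad \alpha(N)\le t+1.$$

They satisfy $\{F\}_L\ge1-\gamma(\ell+t+1)=0$. The gap is therefore at least $(2k-1)t/(t+\ell+1)$, which tends to $2k-1$ as $t\to\infty$. ■

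### 2.2. Sets with no large feasible subset

We first give a rule for repairing rows that are overloaded by small items. Suppose that a set $A$ is partitioned into feasible sets, called *blocks*. For an item $e\in A$ that is small in row $i$, define

$$Z(e,i)=\sum a_{ij}a_{il}.$$

The sum runs over ordered pairs $(j,l)$ of distinct items of $A\setminus\{e\}$ such that both are small in row $i$ and $j$ lies outside the block of $e$. To *prune* $A$ is to remove, simultaneously, every $e$ that has $Z(e,i)\ge1/16$ for some $i$.

**Proposition 1.** After pruning, the small items in each row have total coefficient at most $1$.

**Proof.** Fix a row and omit its index. Suppose that its remaining small items form a set $F$ with $a(F)>1$. Then $|F|\ge3$. Let $e\in F$ have the least coefficient. For every $j\in F\setminus\{e\}$,

$$a(F)-a_e-a_j\ \ge\ \max\{1/2-a_e,\ a_e\}\ \ge\ 1/4.$$

If the members of $F$ outside the block of $e$ have total coefficient at least $1/4$, then $Z(e)\ge1/16$, a contradiction.

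Otherwise the part $F'$ of $F$ in that block has $a(F')>3/4$. The block is feasible, so there is an item $e'\in F\setminus F'$. Then

$$Z(e')\ge\sum_{j\in F'}a_j\big(a(F')-a_j\big)\ge 3/16,$$

which is again a contradiction. ∎

The next proposition is the only place where products of factors are used.

**Proposition 2.** Let $x\in\bar X_d$ and $k\ge d^2$, and let $M$ be a positive integer. If $U\subseteq N$ contains no feasible set of $M$ items, then $x(U)\le16M^2k/d$.

**Proof.** All variables $w_J$ are nonnegative. If $|J|\le d$ and $J$ violates row $i$, the constraint

$$\Big(1-\sum_{j\in J}a_{ij}\Big)w_J-\sum_{l\notin J}a_{il}w_{J\cup\{l\}}\ge0$$

forces $w_J=0$.

Take a set $\mathcal I$ of at most $d$ rows. A *selection* $\sigma$ chooses, for each $i\in\mathcal I$, either the factor $1-x(B_i)$ or a factor $x_j$ with $j\in B_i$. Let $\pi_\sigma$ be the linearized product of the chosen factors, and let $J(\sigma)$ be the set of chosen items.

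The choices for any one row sum identically to $1$. Hence $\pi$ is a probability distribution, under which row $i$ chooses $j\in B_i$ with probability $x_j$. Summing over all choices in the rows where $\sigma$ chooses no item gives $\pi_\sigma\le w_{J(\sigma)}$. Thus $J(\sigma)$ is feasible with probability one, and

$$x\Big(U\cap\bigcup_{i\in\mathcal I}B_i\Big)\le \mathbb E\,|U\cap J(\sigma)|\le M.$$

Now split the rows containing an item $e$ into at most $\lceil k/d\rceil\le2k/d$ groups of at most $d$ rows. It follows that the items of $U$ that are large in some row containing $e$ have total $x$-value at most $2Mk/d$.

Sample each $j\in U$ independently with probability $px_j$, where $p=d/(8Mk)$. Prune the sample, using singleton blocks. Also remove $e$ whenever another sampled item is large in a row containing $e$. A surviving large item is then alone in its row, so Proposition 1 shows that the result is feasible.

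Given that $e$ is sampled, $\mathbb EZ(e,i)\le p^2$ for each row in which it is small. Its conditional probability of removal is therefore at most

$$16kp^2+2pMk/d\le 1/4+1/4.$$

Consequently $p\,x(U)/2\le M$. ∎

## 3. Rounding the Relaxation

The procedure repeatedly accepts a feasible block and deletes the items that might conflict with it. A potential measures the value of what remains. Each block is drawn from the neighborhood of a single item, so the cost of deleting that neighborhood is paid only once for the entire block.

Fix $0<\varepsilon\le1$ and set

$$\tau=\frac1{\lceil200/\varepsilon\rceil},\qquad C=3^{2+1/\tau},\qquad T=\frac4\tau,\qquad \rho_0=\frac{\tau}{16T^2C^2},$$

$$R=\frac{50}\tau,\qquad M=\frac{163\cdot2^R}{\tau\rho_0},\qquad d=160\,CM^3.$$

The numbers $C,T,R,M,d$ and $1/\rho_0$ are integers, and $d=2^{O(1/\varepsilon)}$. Throughout this section, $k\ge d^2$ and $x$ is a nonzero point of $\bar X_d$. In particular, $k\ge8T^3C^3/\tau$.

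### 3.1. Balanced states

Write $j\sim l$ if $j=l$, or if the two items occur in a common row in which at least one of them is large. Let $\Gamma(j)=\{l:l\sim j\}$ and $\Gamma(J)=\bigcup_{j\in J}\Gamma(j)$. A feasible set may contain distinct adjacent items. All sums over $j\sim l$ run over ordered pairs.

Put

$$K=(1+\omega)k+1,\qquad \xi=x/K,\qquad W=c\xi.$$

Consider $\sum_{j\sim l}c_jx_jx_l$. Since $x(B_i)\le1$, the pairs in row $i$ with $l$ large contribute at most $\sum_{j:a_{ij}>0}c_jx_j$. The pairs with $j$ large and $l$ small contribute at most $\omega$ times this amount. The diagonal contributes at most $cx$. The total is at most $K\,cx$, so

$$\sum_{j\sim l}c_j\xi_j\xi_l\le W. \tag{1}$$

A *state* is a vector $y$ with $y_j=\mu_j\xi_j$, where the $\mu_j$ are nonnegative integers and $\mu_j=0$ whenever $c_j\xi_j<\tau W/n$. An item is *active* if $\mu_j>0$. To *delete* an item is to set $\mu_j=0$.

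Let $H(\mu)=\sum_{u=1}^{\mu}1/u$, and define

$$\Phi(y)=cy-\frac12\sum_{j\sim l}c_jy_jy_l-\tau\sum_jc_jy_j\big(H(\mu_j)-1\big).$$

The last sum is nonnegative, so $\Phi(y)\le cy$.

The *initial state* has $\mu_j=1$ whenever $c_j\xi_j\ge\tau W/n$. By (1), its potential is at least $(1/2-\tau)W$.

For a state $y$, let

$$D_j=y(\Gamma(j)),\qquad V_j=\sum_{l\in\Gamma(j)}c_ly_l,\qquad g_j=1-\frac12\Big(D_j+\frac{V_j}{c_j}\Big),$$

and for $U\subseteq N$ let

$$\Psi(U)=\sum_{j,l\in U,\ j\sim l}c_jy_jy_l.$$

Call $y$ *balanced* if every active item satisfies

$$\tau\big(H(\mu_j)-2\big)\le g_j\le\tau\big(H(\mu_j)+1\big). \tag{2}$$

**Proposition 3.**

(a) In a balanced state, every active $j$ satisfies

$$y_j\le C\xi_j,\qquad D_j\le\tfrac52,\qquad V_j\le\tfrac52c_j,\qquad D_jV_j\le(1+\tau)^2c_j.$$

(b) Deleting a set $U$ from a balanced state lowers $\Phi$ by at most

$$\operatorname{loss}(U)=2\tau\sum_{j\in U}c_jy_j+\tfrac12\Psi(U).$$

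(c) Start from the initial state, or from a balanced state after some deletions. A balanced state can be reached in polynomial time without lowering $\Phi$ and without activating an inactive item.

**Proof.** (a) Since $g_j\le1$, (2) gives $\ln\mu_j\le H(\mu_j)\le2+1/\tau$, so $\mu_j\le C$. Since $H(\mu_j)\ge1$, it also gives $D_j+V_j/c_j\le2(1+\tau)$. The remaining bounds follow, the last by the arithmetic–geometric mean inequality.

(b) The first two terms of $\Phi$ have partial derivative $c_jg_j$ with respect to $y_j$. Expanding the quadratic shows that the decrease equals

$$\sum_{j\in U}c_jy_j\Big(g_j-\tau\big(H(\mu_j)-1\big)\Big)+\tfrac12\Psi(U).$$

Apply the upper bound in (2).

(c) The function $h(\mu)=\mu(H(\mu)-1)$ satisfies $h(\mu+1)-h(\mu)=H(\mu)$. Raising or lowering a positive $\mu_j$ by one therefore changes $\Phi$ by

$$c_j\xi_j\big(g_j-\xi_j/2-\tau H(\mu_j)\big)\qquad\text{or}\qquad c_j\xi_j\big(-g_j-\xi_j/2+\tau H(\mu_j-1)\big),$$

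respectively. We have $\xi_j\le\tau$. If an active $j$ violates (2), one of these moves gains at least $\tau c_j\xi_j/2\ge\tau^2W/(2n)$.

Every state satisfies

$$\Phi\le\sum_jc_j\xi_j\,\mu_j\big(1+\tau-\tau H(\mu_j)\big)\le CW,$$

because the last factor is at most $1$ for $\mu_j\ge1$ and is negative for $\mu_j>C$.

After deletions from a balanced state, the active items still have $\mu_j\le C$, $D_j\le5/2$ and $\tau(H(\mu_j)-1)\le1+\tau$. Hence $\Phi\ge-2cy\ge-2CW$. In either starting case, at most $6Cn/\tau^2$ moves are needed. ∎

### 3.2. Drawing a block

A *draw* is a triple $(I,\rho,\lambda)$. Here $I$ is a nonempty feasible set of active items, $\lambda>0$ is an intensity, and $\rho$ belongs to

$$\mathcal R=\{\rho_02^{-u}:\ u=0,\dots,R-1\}.$$

The *block* $J$ of the draw contains each member of $I$ independently with probability $\rho$.

**Proposition 4.** Given a balanced state $y$, one can construct in polynomial time a list of draws such that

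$$\sum_{(I,\rho,\lambda):\,j\in I}\lambda\rho=y_j\qquad\text{for all }j, \tag{3}$$

$$\sum_{(I,\rho,\lambda)}\lambda\ \mathbb E\operatorname{loss}(\Gamma(J))\le\big(\tfrac18+7\tau\big)\,cy. \tag{4}$$

**Proof.** All items in this proof are active. Call $j$ *low* if $D_j<1/10$, and *high* otherwise. For each low $j$, list the draw $(\{j\},\rho_0,y_j/\rho_0)$.

For each item $z$, define $q^z_j=y_j/D_j$ if $j\in\Gamma(z)$ is high, and $q^z_j=0$ otherwise. Proposition 3(a) gives

$$q^z\le 10Cx/k,\qquad q^z(N)\le25.$$

We decompose $q^z$ greedily. While the support of the remainder contains a feasible set of $M$ items, subtract the largest possible multiple of its incidence vector. Such a set is found by enumeration, and each subtraction shrinks the support. The multipliers sum to at most $25/M$.

By Proposition 2, the final remainder has total value at most $160CM^2/d=1/M$. Write it as a combination of singletons. We obtain

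$$q^z=\sum_I\nu_{z,I}\mathbf 1_I,\qquad \sum_I\nu_{z,I}\le26/M, \tag{5}$$

where every $I$ is feasible.

For each positive term in (5) and each $\rho\in\mathcal R$, list the draw

$$\Big(I,\ \rho,\ \frac{y_z\nu_{z,I}}{R\rho}\Big),$$

and call $z$ its *anchor*. For a high item $j$ we have $\sum_zy_zq^z_j=y_j$. This proves (3).

By (3) and the union bound, the linear part of the loss contributes at most

$$2\tau\sum_jy_jV_j\le5\tau\,cy$$

to (4). It remains to bound $\sum\lambda\,\mathbb E\Psi(\Gamma(J))$.

The draw of a low item $j$ contributes $y_j\Psi(\Gamma(j))\le y_jD_jV_j\le c_jy_j/4$. For a draw with anchor $z$, we divide the pairs $f\sim f'$ in $\Psi$ according to whether $f\in\Gamma(z)$.

*Pairs with $f\in\Gamma(z)$.* Whatever $J$ is, these pairs have total value at most

$$\sum_{f\in\Gamma(z)}c_fy_fD_f\le\tfrac{25}4c_z.$$

By (5), their contribution over all anchored draws is at most

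$$\frac{25}4\cdot\frac{26}M\cdot\frac{2^R}{\rho_0}\,cy\le\tau\,cy. \tag{6}$$

*Pairs with $f\notin\Gamma(z)$.* Let $n_f=|I\cap\Gamma(f)|$ and $n_{ff'}=|I\cap\Gamma(f)\cap\Gamma(f')|$. If both items lie in $\Gamma(J)$, they are reached either by one member of $J$ or by two distinct members. Hence

$$\Pr[f,f'\in\Gamma(J)]\le\rho\,n_{ff'}+\min\{1,\rho^2n_fn_{f'}\}. \tag{7}$$

For the first term, put $b_{jf}=y(\Gamma(j)\cap\Gamma(f))$. Fix a high item $j$ and an item $f\in\Gamma(j)$. The eligible items $f'$ have total $y$-value $b_{jf}$. The eligible anchors form the set $\Gamma(j)\setminus\Gamma(f)$, of $y$-value $D_j-b_{jf}$. The first term of (7) therefore contributes

$$\sum_{j\text{ high}}\frac{y_j}{D_j}\sum_{f\in\Gamma(j)}c_fy_f\,b_{jf}(D_j-b_{jf})\ \le\ \frac14\sum_{j\text{ high}}y_jD_jV_j\ \le\ \frac{(1+\tau)^2}4\sum_{j\text{ high}}c_jy_j. \tag{8}$$

The second term of (7) is at most $\min\{1,\rho^2n_f^2\}+\min\{1,\rho^2n_{f'}^2\}$. Since $\mathcal R$ is a geometric progression of ratio $2$, every $s>0$ satisfies

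$$\sum_{\rho\in\mathcal R}\frac{\min\{1,\rho^2s^2\}}\rho=s\sum_{\rho\in\mathcal R}\min\Big\{\frac1{\rho s},\rho s\Big\}\le4s.$$

Moreover, $\sum_{z,I}y_z\nu_{z,I}|I\cap\Gamma(f)|\le D_f$. The second term thus contributes at most

$$\frac4R\sum_{f\sim f'}c_fy_fy_{f'}(D_f+D_{f'})\le\frac{50}R\,cy=\tau\,cy. \tag{9}$$

Combining the low items with (6), (8) and (9), the left side of (4) is at most

$$\Big(5\tau+\frac{(1+\tau)^2}8+\tau\Big)cy\le\big(\tfrac18+7\tau\big)cy.\qquad ∎$$

### 3.3. The rounding procedure

Set $\theta=\rho_0/(3n2^R)$. Since $y_j\le D_j\le5/2$ for active items, (3) gives $\sum\lambda\le2^Ry(N)/\rho_0\le1/\theta$.

Begin with the initial state and $A=\emptyset$. Perform the following round $T/\theta$ times.

(a) **Balancing.** Balance the state and construct the draws of Proposition 4.

(b) **Selection.** Choose at most one draw, choosing $(I,\rho,\lambda)$ with probability $\theta\lambda$. Sample its block $J$. If no draw is chosen, let $J=\emptyset$.

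(c) **Deletion.** Add $J$ to $A$ as a new block, and delete $\Gamma(J)$ from the state.

Finally, prune $A$ and return the remaining set $A^*$.

**Theorem 1 (Rounding RLT1).** Let $0<\varepsilon\le1$, let $d=2^{O(1/\varepsilon)}$ be as above, and let (P) be $k$-column-sparse with $k\ge d^2$. For every nonzero rational $x\in\bar X_d$, the procedure returns a feasible set $A^*$ with

$$\mathbb E\,c(A^*)\ \ge\ \frac{4\,cx}{(1+\varepsilon)(1+\omega)k}.$$

For fixed $\varepsilon$, solving the relaxation and rounding it take time polynomial in the input size, with an exponent independent of $k$.

**Proof.** The running time follows from Propositions 3 and 4.

*Feasibility.* Deleted items never become active again. The blocks are therefore disjoint, and items in different blocks are nonadjacent. If an item of $A$ is large in row $i$, then all items of $A$ in that row belong to one block, which is feasible. Every other row is satisfied after pruning, by Proposition 1.

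*Value before pruning.* Let $y^t$ be the balanced state in round $t$, let $\Phi_t$ be its potential, and let $J_t$ be the block of that round. Conditional on the earlier rounds, (3), (4) and Proposition 3 give

$$\mathbb E\,c(J_t)=\theta\,cy^t,\qquad \mathbb E[\Phi_t-\Phi_{t+1}]\le\big(\tfrac18+7\tau\big)\theta\,cy^t.$$

Suppose that $\mathbb E\Phi_t>\tau W$ in every round. Since $cy^t\ge\Phi_t$, we get $\mathbb E\,c(A)\ge T\tau W=4W$.

Otherwise, sum the second relation up to a round with $\mathbb E\Phi_t\le\tau W$. Since $\Phi_1\ge(1/2-\tau)W$, we get

$$\mathbb E\,c(A)\ge\frac{(1/2-2\tau)W}{1/8+7\tau}.$$

In both cases,

$$\mathbb E\,c(A)\ge4(1-60\tau)W. \tag{10}$$

*Value lost in pruning.* Fix a row $i$, and restrict all sums over items to those that are small in this row. Put $W_i=\sum_ec_e\xi_e$, and define

$$\alpha_t=\sum_{e\in J_t}c_e,\qquad \beta_t=\sum_{j\in J_t}a_{ij},\qquad \alpha'_t=\sum_{\substack{e,l\in J_t\\e\ne l}}c_ea_{il},\qquad \beta'_t=\sum_{\substack{j,l\in J_t\\j\ne l}}a_{ij}a_{il}.$$

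Given the earlier rounds, $j$ belongs to $J_t$ with probability $\theta y^t_j\le\theta C\xi_j$. Given also the draw and the event $j\in J_t$, the other members of $J_t$ have expected total coefficient at most $\rho_0$ in row $i$. This holds because they are sampled independently from a feasible set. The conditional expectations of the four variables are therefore at most

$$\theta CW_i,\qquad \theta C/K,\qquad \rho_0\theta CW_i,\qquad \rho_0\theta C/K,$$

respectively.

In a term of $Z(e,i)$, the item $l$ is accepted in the round of $e$, in the round of $j$, or in a third round. Thus

$$\sum_{e\in A}c_eZ(e,i)=\sum_{t\ne t'}\big(\alpha'_t\beta_{t'}+\alpha_t\beta'_{t'}\big)+\sum_{t,t',t''\text{ distinct}}\alpha_t\beta_{t'}\beta_{t''}.$$

Each product involves distinct rounds. Conditioning successively, starting with the latest round, bounds its expectation by the product of the corresponding constants. The displayed sum therefore has expectation at most

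$$W_i\big(2\rho_0T^2C^2/K+T^3C^3/K^2\big).$$

Now sum over the rows, using $\sum_iW_i\le kW$ and $K\ge k$. The expected weight removed is at most

$$16W\big(2\rho_0T^2C^2+T^3C^3/k\big)\le4\tau W.$$

With (10), this gives $\mathbb E\,c(A^*)\ge4(1-61\tau)\,cx/K$. The theorem follows because $K\le(1+\tau)(1+\omega)k$ and $(1+\tau)/(1-61\tau)\le1+\varepsilon$. ∎

## 4. A Matching Hardness Bound

Two items can be made to conflict by giving one of them coefficient $1$ in a row where the other has a tiny coefficient. We use such conflicts to enforce consistent labels in a game of degree $\Delta$. Each item may use only about $\Delta/2$ rows at each of its two variables, although the number of labels is a large power of $\Delta$.

### 4.1. A set system for comparing labels

The following set system makes this possible. A set that meets $v$ disjoint sets needs at least $v$ elements, and the construction uses only $r^2$ more.

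**Proposition 5.** For positive integers $r$ and $v$, there is a constant $\kappa(r,v)$ with the following property. For every positive integer $q$, there is a set $\Omega$ with $|\Omega|\le\kappa(r,v)\,q^{2/r}$, and there are subsets $F_\ell,E_{\ell,1},\dots,E_{\ell,v}$ for $\ell=1,\dots,q$, such that:

(i) $|F_\ell|=v+r^2$;

(ii) for each $\ell$, the sets $F_\ell,E_{\ell,1},\dots,E_{\ell,v}$ are pairwise disjoint;

(iii) $F_{\ell'}\cap E_{\ell,t}\ne\emptyset$ for all $\ell'\ne\ell$ and all $t$.

**Proof.** Write $[u]=\{1,\dots,u\}$, and let $Q=\lceil2\sqrt r\,q^{1/(2r^2)}\rceil$. Consider the $Q^{4r^2}$ vector polynomials

$$P(t)=\sum_{u=0}^{r-1}p_ut^u,\qquad p_u\in[Q]^{4r}.$$

The Gram matrix $(\langle p_u,p_{u'}\rangle)$ takes at most $(4rQ^2)^{r^2}$ values. Hence at least $(Q^2/(4r))^{r^2}\ge q$ of the polynomials share one Gram matrix. Use $q$ of these as the labels. Any two of them satisfy

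$$\langle P(s),P(t)\rangle=\langle P'(s),P'(t)\rangle\qquad\text{for all }s,t. \tag{11}$$

Let $\Lambda=[rQ(v+r)^r]^{4r}$, which contains $P(t)$ for all $t\in[v+r]$. Let $\Sigma=\{v+1,\dots,v+r\}$. Define

$$\Omega=([v]\times\Lambda)\ \cup\ (\Sigma\times[r]\times\Lambda),$$

$$F_P=\{(t,P(t)):t\in[v]\}\ \cup\ \{(s,u,P(s)):s\in\Sigma,\ u\in[r]\}.$$

This gives (i) and the bound on $|\Omega|$.

Call $(s,z)\in\Sigma\times\Lambda$ *admissible* for $P$ if $z\ne P(s)$ and $\|z\|=\|P(s)\|$. For such a pair, consider

$$\varphi_{P,s,z}(t)=\langle z-P(s),P(t)\rangle.$$

This polynomial has degree less than $r$, and its value at $s$ is $-\|z-P(s)\|^2/2\ne0$. It therefore has fewer than $r$ roots.

Let $E_{P,t}$ consist of the following elements:

- all $(t,z)$ with $z\ne P(t)$;
- all $(s,u,z)$ such that $(s,z)$ is admissible for $P$ and $t$ is the $u$th smallest root of $\varphi_{P,s,z}$ in $[v]$.

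For fixed $P$, each element is assigned to at most one $t$, and no element of $F_P$ is assigned. This proves (ii).

For (iii), let $P'\ne P$. If $P'(t)\ne P(t)$, then $(t,P'(t))$ lies in both sets. Suppose instead that $P'(t)=P(t)$. Since $P'-P$ is nonzero and has degree less than $r$, some $s\in\Sigma$ has $z:=P'(s)\ne P(s)$. By (11), the pair $(s,z)$ is admissible for $P$, and

$$\varphi_{P,s,z}(t)=\langle P'(s),P'(t)\rangle-\langle P(s),P(t)\rangle=0.$$

Thus $(s,u,z)\in F_{P'}\cap E_{P,t}$ for some $u\in[r]$. ∎

### 4.2. Games of bounded degree

A *game* is a bipartite multigraph whose vertices are variables with labels in $[q]$. Each edge is a constraint that lists the permitted pairs of labels. The *value* of the game is the largest fraction of constraints satisfied by one labeling. We use the following result.

**Theorem (Minzer and Zheng 2024, Theorem 1.3).** For all $\eta,\delta>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish games with at most $q$ labels that have value at least $1-\delta$ from those that have value at most $q^{-(1-\eta)}$.

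We call these the YES and NO cases. Fix $0<\eta\le1/8$ and $\delta=\eta/20$. For a large integer $D$, let $q$ be the least power of two with $q\ge(3D)^{1/\eta}$, and let $\Delta=\lfloor(1+\eta)D\rfloor$. We include the sparsification argument because we need $q$ to be polynomial in $D$.

**Proposition 6.** For all sufficiently large $D$, a randomized polynomial-time reduction transforms a game with $b$ constraints into a game of maximum degree at most $\Delta$. With probability at least $9/10$:

- in the YES case, some labeling satisfies at least $(1-\eta)Db$ constraints;
- in the NO case, every labeling satisfies fewer than $2(1+4\eta)b$ constraints.

**Proof.** Replace each variable by as many copies as its degree. This gives $2b$ variables. Sample $Db$ constraints independently, each time choosing a uniform original constraint and a uniform copy of each endpoint. Discard all constraints at copies of degree greater than $\Delta$.

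Each sample uses a given copy with probability $1/b$. Given one sample, the number of other samples at one of its endpoints has mean and variance at most $D$. By Chebyshev's inequality, the sample is discarded with probability at most $2D/(\eta D-1)^2$. This is at most $\eta/20$ for large $D$.

In the YES case, give every copy the label of its original variable. The expected fraction of samples that are violated or discarded is at most $\eta/10$. Markov's inequality gives the first assertion.

In the NO case, fix a labeling of the copies. Choosing a uniform copy of each variable induces a random labeling of the original game. Each sample is therefore satisfied with probability at most $q^{-(1-\eta)}$. Put $s=\lceil2(1+4\eta)b\rceil$. The probability that some labeling satisfies at least $s$ samples is at most

$$q^{2b}\binom{Db}s q^{-(1-\eta)s}\ \le\ q^{2b}(3D)^sq^{-(1-\eta)s}\ \le\ q^{2b-(1-2\eta)s}\ \le\ q^{-2\eta b}\ \le\ \frac1{10}.$$

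Here we used $(1-2\eta)(1+4\eta)\ge1+\eta$. ∎

### 4.3. The packing formulation

**Theorem 2 (Hardness of Sparse Packing).** For every $0<\varepsilon<1/2$ and every sufficiently large fixed $k$, it is NP-hard under randomized reductions to approximate the optimal value of a unit-weight $k$-column-sparse program (P) within a factor $(1/2-\varepsilon)k$. This holds even when all coefficients lie in $\{0,1/\Delta,1\}$ for an integer $\Delta\le k$.

**Proof.** Choose

$$\eta=\varepsilon/5,\qquad D=\lfloor(1-3\eta)k\rfloor,\qquad r=\lceil4/\eta\rceil,\qquad v=\lceil r^2/\eta\rceil.$$

Take a game produced by Proposition 6, and apply Proposition 5 to its $q$ labels. Since $q\le2(3D)^{1/\eta}$, we have $|\Omega|=O_\eta(\sqrt k)$.

*Rows.* Let $G=\lceil\Delta/v\rceil$. For each variable $u$ and each $g\in\mathbb Z_G$, create a separate copy $\Omega_{u,g}$ of $\Omega$. The elements of these copies are the rows. Assign distinct *positions* $(g,t)\in\mathbb Z_G\times[v]$ to the constraints at $u$.

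*Items.* Create one item for each constraint and each pair of labels that it permits. Suppose that an item has position $(g,t)$ and label $\ell$ at its endpoint $u$. Give it

- coefficient $1$ on the copy of $E_{\ell,t}$ in $\Omega_{u,g}$;
- coefficient $1/\Delta$ on the copy of $F_\ell$ in $\Omega_{u,g+h}$, for $h=0,\dots,\lfloor G/2\rfloor$.

Do this at both endpoints, and set all other coefficients to zero. By (ii), no coefficient is prescribed twice.

For large $k$, the number of nonzeros in a column is at most

$$2|\Omega|+2\big(\lfloor G/2\rfloor+1\big)(v+r^2)\ \le\ (1+\eta)\Delta+O_\eta(\sqrt k)\ \le\ (1-\eta)k+O_\eta(\sqrt k)\ \le\ k.$$

*From labelings to feasible sets.* Given a labeling, select the corresponding item of each satisfied constraint. At any variable, the selected items have a common label and distinct positions. By (ii), each row contains either one selected item with coefficient $1$, or at most $\Delta$ selected items with coefficient $1/\Delta$. The selection is feasible.

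*From feasible sets to labelings.* Consider two items with different labels $\ell,\ell'$ at a common variable $u$, in positions $(g,t)$ and $(g',t')$. After exchanging the items if necessary, $g-g'\in\{0,\dots,\lfloor G/2\rfloor\}$ modulo $G$. By (iii), some row of $\Omega_{u,g}$ gives the first item coefficient $1$ and the second coefficient $1/\Delta$. The two items are not feasible together. Hence the items of a feasible set agree with a single labeling, and they belong to distinct satisfied constraints.

The optimum of (P) thus equals the largest number of simultaneously satisfiable constraints. For large $k$, the ratio between the two cases of Proposition 6 is at least

$$\frac{(1-\eta)D}{2(1+4\eta)}\ \ge\ \big(\tfrac12-4\eta\big)k-1\ >\ \big(\tfrac12-\varepsilon\big)k.\qquad ∎$$

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $k\to\infty$, the best randomized polynomial-time approximation ratio for unit-weight $k$-column-sparse packing is $(1/2+o(1))k$. The same holds for the class of weighted instances with $\omega\le1$.

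**Proof.** Apply Theorem 1 to an optimal point of $\bar X_d$. The lower bound is Theorem 2, whose instances have $\omega\le1$. ∎

## 5. Finale

### 5.1. Conclusions

For unit weights and large $k$, the inequalities on large items have very different effects in the two hierarchies. Used only as constraints, they leave a worst-case gap of at least $2k-1$ at every fixed level of **RLT0**. Used also as factors, they bring the gap to $(1/2+\varepsilon)k$ at a level independent of $k$ and $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no bound computable in polynomial time has a smaller leading constant.

### 5.2. Extensions

We have not determined the threshold for unrestricted weights. Theorem 2 applies to that case, but the guarantee of Theorem 1 weakens as $\omega$ grows. This dependence enters only through (1), when a heavy large item shares a row with many light small ones.

The constants in Section 3 are far too large for computation. The argument gives no improvement at the first level of **RLT1**, where Driscoll's experiments were performed, and the worst-case gap at that level remains a natural question.
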